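# The Generic Order of Strong Cone-Convexity: the Sharp Bound 2n+2 for C³ Functions and the Lorentz Cone of ℝ³

Claude

*Autonomous unpublished manuscript*

We study which orders of strong cone-convexity can be needed on every open subset of the domain of a function of $n$ variables. When $\mathbb R^3$ is ordered by the Lorentz cone, we prove that a strictly cone-convex function of class $C^3$ is strongly cone-convex of order $2n+2$ near each point of a dense open set. For every $n$ we construct an explicit real-analytic function that has this order near every point and a smaller order near none. The bound fails in the class $C^{2,1}$. For polyhedral cones and $C^2$ functions the corresponding order is 2. For any closed, pointed and solid convex cone of $\mathbb R^p$ and sufficiently smooth functions, it is bounded in terms of $n$ and $p$. Finally, each point of the domain of our example becomes, after a suitable linear perturbation, a strict minimizer of order $2n+2$ and of no smaller order.

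*Keywords:* Vector optimization, higher order strong convexity, Lorentz cone, degenerate Hessian, strict minimizers

*2020 Mathematics Subject Classification:* 52A41, 90C29, 26B25, 90C46

## 1. Introduction and preliminaries

Gutiérrez, Jiménez and Novo [8] carried the higher order strong convexity of Lin and Fukushima [13] over to vector-valued functions. Throughout, $D\subset\mathbb R^p$ is a closed, pointed and solid convex cone, $y\le_D y'$ means $y'-y\in D$, and $D^+$ is the positive polar cone.

**Definition 1.1 ([8]).** Let $C\subset\mathbb R^n$ be convex. A function $f:C\to\mathbb R^p$ is strongly $D$-convex of order $k$ on $C$, written $f\in\mathrm{SCo}(k,C)$, if for some $e\in\operatorname{int}D$
$$f(tx+(1-t)y)\le_D tf(x)+(1-t)f(y)-t(1-t)\|x-y\|^ke\qquad\forall x,y\in C,\ t\in[0,1].$$

We say that $f$ *has order $k$ near $\bar x$* if $f\in\mathrm{SCo}(k,B)$ for some ball $B$ centered at $\bar x$. This property becomes weaker as $k$ grows. We call $f$ *strictly $D$-convex* if $\lambda f$ is strictly convex for all $\lambda\in D^+\setminus\{0\}$. Strong $D$-convexity of any order implies strict $D$-convexity.

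Theorem 2.12 of [8] gives a sufficient condition on the second derivative for order $k$, which is also necessary when $k=2$. On a ball, that condition forces
$$J^2f(x)(v,v)\in\operatorname{int}D\qquad\text{for all }v\ne0,\tag{1}$$
whatever $k$ is. The need for other orders is illustrated in [8, Example 2.14] by $x^4$, for which (1) fails at a single point. This raises two questions. Can a smooth strictly $D$-convex function require an order above 2 near *every* point? If so, how high an order?

The answer is negative for polyhedral cones (Proposition 2.4), hence for the Pareto order and for all cones with $p\le2$. The simplest remaining cone is the Lorentz cone
$$L=\{y\in\mathbb R^3:\ y_1\ge (y_2^2+y_3^2)^{1/2}\},$$
and for it we answer both questions exactly.

- Every strictly $L$-convex $C^3$ function of $n$ variables has order $2n+2$ near each point of a dense open set (Theorem 2.5).
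- For every $n$, an explicit real-analytic function on $(0,\infty)^n$ has order $2n+2$ near every point and a smaller order near none (Theorem 3.3).
- In the class $C^{2,1}$ there is no bound, even for $n=1$ (Example 3.5).

For an arbitrary cone we prove a bound $K(n,p)$, valid for functions of class $C^{K(n,p)}$ (Theorem 2.6). Our example shows that the dependence on $n$ cannot be removed when $p\ge3$. The constant $K(n,p)$ is not explicit, and we do not determine the optimal order for nonpolyhedral cones other than $L$.

The closest earlier result is [8, Theorem 2.12]. The works [1, 7, 9] treat the Pareto order, where the phenomenon does not occur. Smooth scalar convex functions of finite type are studied in [3]. Quadratic growth under generic linear perturbations is proved in [4] for semialgebraic scalar problems; in the present paper, "generic" refers to the point of the domain. We know of no earlier determination of the order needed on every open set for a nonpolyhedral cone. The sources of the ideas in our proofs are indicated where they are used.

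We use the following two results, which involve only the values of $f$ near $C$.

**(P1)** [8, Lemma 2.4] If $f\in\mathrm{SCo}(k,C)$ with constant $e$ and $f$ is differentiable at $\bar x\in C$, then $f(x)-f(\bar x)-Jf(\bar x)(x-\bar x)\ge_D\|x-\bar x\|^ke$ for all $x\in C$.

**(P2)** [8, Theorem 2.10] If $f$ is $C^1$ and, for some $e\in\operatorname{int}D$, one has $(Jf(y)-Jf(x))(y-x)\ge_D\|y-x\|^ke$ for all $x,y\in C$, then $f\in\mathrm{SCo}(k,C)$.

We identify $y\in\mathbb R^3$ with the symmetric matrix $\begin{pmatrix}y_1+y_2&y_3\\y_3&y_1-y_2\end{pmatrix}$. Then $L$ is the cone of positive semidefinite matrices, and $L^+$ is generated by the functionals $\lambda_\xi(Y)=\xi^TY\xi$, $\xi\in\mathbb R^2$.

Section 2 contains the upper bounds and Section 3 the examples. In Section 4 we transfer both to strict minimizers.

## 2. Higher order strong cone-convexity on dense open sets

Fix a compact set $\Lambda\subset D^+\setminus\{0\}$ that generates $D^+$. For $D=L$ we take $\Lambda=\{\lambda_\xi:\|\xi\|=1\}$. For $f$ of class $C^2$, put
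$$\Phi(x,\lambda,v)=\lambda J^2f(x)(v,v),\qquad \lambda\in\Lambda,\ v\in S^{n-1}.$$
If $f$ is $D$-convex on an open convex set, then $\Phi\ge0$ there.

**Lemma 2.1.** *Let $f$ be $C^2$ near the convex set $C$. Suppose that there is $c>0$ such that*
$$\int_0^\delta\Phi(x+tv,\lambda,v)\,dt\ge c\,\delta^{k-1}\tag{2}$$
*whenever $\lambda\in\Lambda$, $\|v\|=1$, $\delta>0$ and $[x,x+\delta v]\subset C$. Then $f\in\mathrm{SCo}(k,C)$.*

**Proof.** With $y=x+\delta v$, inequality (2) reads $\lambda(Jf(y)-Jf(x))(y-x)\ge c\|y-x\|^k$. Choose $e\in\operatorname{int}D$ with $\lambda e\le c$ for all $\lambda\in\Lambda$, and apply (P2). □

**Lemma 2.2.** *Let $f$ be $D$-convex and $C^2$ on an open convex set $C$, let $Q\subset C$ be compact and convex, and let $m>0$. Suppose that for each zero $(\bar x,\bar\lambda,\bar v)\in Q\times\Lambda\times S^{n-1}$ of $\Phi$ there are $c>0$ and a real function $\rho(x,\lambda)$, defined near $(\bar x,\bar\lambda)$ with $\nabla_x\rho$ continuous, such that*
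$$\langle\nabla_x\rho(\bar x,\bar\lambda),\bar v\rangle\ne0,\qquad \Phi(x,\lambda,v)\ge c|\rho(x,\lambda)|^m\ \text{ near }(\bar x,\bar\lambda,\bar v).$$
*Then $f\in\mathrm{SCo}(m+2,Q')$ for some convex neighborhood $Q'$ of $Q$.*

**Proof.** Cover $Q\times\Lambda\times S^{n-1}$ by finitely many open sets, on each of which, for a common $c>0$, either

(a) $\Phi\ge c$, or

(b) $\Phi\ge c|\rho|^m$ and $|\langle\nabla_x\rho,v\rangle|\ge c$.

By the Lebesgue number lemma, there is $\delta_0\in(0,1)$ such that, for $x\in Q':=Q+B(0,\delta_0)$ and $\delta\le\delta_0$, the segment $\{(x+tv,\lambda,v):0\le t\le\delta\}$ lies in one of these sets.

In case (a), the integral in (2) is at least $c\delta$. In case (b), $\rho$ is monotone along the segment with slope at least $c$ in modulus, so $|\rho|\ge c\delta/4$ on at least half of it. In both cases the integral is at least $c'\delta^{m+1}$, with $c'>0$ independent of the segment.

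Since $\Phi\ge0$ and $Q'$ is bounded, the same bound, with a smaller $c'$, holds for longer segments in $Q'$. Now apply Lemma 2.1. □

The next lemma is the point at which strict convexity enters. Following the kernel of a Hessian is a classical device (see Hartman and Nirenberg [10]).

**Lemma 2.3.** *Let $f$ be strictly $D$-convex and $C^2$ on an open convex set $C$. Let $U\subset C$ be open, let $s:U\to\mathbb R$ be $C^1$, and let $\lambda:\mathbb R\to D^+\setminus\{0\}$ be continuous. Denote by $H(x)$ the matrix of the bilinear form $\lambda(s(x))J^2f(x)$. Then*
$$\{x\in U:\ \ker H(x)\cap\nabla s(x)^\perp=\{0\}\}$$
*is open and dense in $U$.*

**Proof.** This is the set where the continuous family of linear maps $v\mapsto(H(x)v,\langle\nabla s(x),v\rangle)$ is injective, so it is open.

Suppose that it misses a nonempty open subset of $U$. On a smaller open set these maps have constant rank, so their kernels contain a continuous nonvanishing vector field. By Peano's theorem, the field has a nonconstant integral curve $x(t)$. Along this curve $s$ has a constant value $s_0$. The function $u=\lambda(s_0)f$ then satisfies
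$$\tfrac{d}{dt}\nabla u(x(t))=H(x(t))x'(t)=0.$$
This is impossible, because the gradient of a strictly convex function is injective. □

**Proposition 2.4.** *If $D$ is polyhedral and $f$ is strictly $D$-convex and $C^2$ on an open convex set $C$, then (1) holds, and $f$ has order 2, near each point of a dense open subset of $C$.*

**Proof.** Take $\Lambda$ finite. Lemma 2.3, with $s$ constant, shows that each $\lambda f$, $\lambda\in\Lambda$, has a positive definite Hessian on a dense open set. Near each point of the intersection of these sets, $\Phi$ is bounded below by a positive constant. □

**Theorem 2.5.** *Let $C\subset\mathbb R^n$ be open and convex, and let $f:C\to\mathbb R^3$ be strictly $L$-convex and of class $C^3$. Then $f$ has order $2n+2$ near each point of a dense open subset of $C$.*

**Proof.** The points near which $f$ has a given order form an open set. It therefore suffices to find one such point in an arbitrary nonempty open set $U\subset C$.

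View $f$ as a matrix $(f_{ij})$. By Lemma 2.3, we may shrink $U$ so that $\nabla^2f_{11}$ is positive definite on $U$. For $s\in\mathbb R$, put
$$H(x,s)=s^2\nabla^2f_{11}(x)+2s\nabla^2f_{12}(x)+\nabla^2f_{22}(x),\qquad \Delta(x,s)=\det H(x,s).$$
The matrix $H(x,s)$ is the Hessian of $\lambda_{(s,1)}f$, so it is positive semidefinite. For $x\in U$, the polynomial $\Delta(x,\cdot)$ has degree exactly $2n$, and its coefficients are $C^1$ functions of $x$.

Choose $x^*\in U$ at which this polynomial has the largest number of distinct complex roots. Surround these roots by small disjoint discs. For $x$ close to $x^*$, each disc contains the same number of roots as for $x^*$, counted with multiplicity. By maximality, it contains only one distinct root. Hence multiplicities are constant, real roots stay real, and nonreal roots stay nonreal.

Thus, on an open neighborhood $U'\subset U$ of $x^*$,
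$$\Delta(x,s)=q(x,s)\prod_{i}(s-s_i(x))^{m_i},\qquad m_i\le2n,\tag{3}$$
where the $s_i(x)$ are the distinct real roots, and $q$ is continuous and has no real zeros. Each $s_i(x)$ is a simple root of $\partial_s^{m_i-1}\Delta(x,\cdot)$. So $s_i$ is $C^1$ by the implicit function theorem.

Applying Lemma 2.3 to each $s_i$, we find $\bar x\in U'$ such that
$$\ker H(\bar x,s_i(\bar x))\cap\nabla s_i(\bar x)^\perp=\{0\}\qquad\text{for all }i.\tag{4}$$
We check the hypothesis of Lemma 2.2 with $Q=\{\bar x\}$ and $m=2n$.

Let $\Phi(\bar x,\lambda_{\bar\xi},\bar v)=0$. Then $\bar\xi_2\ne0$, because $\nabla^2f_{11}(\bar x)$ is positive definite. Use $s=\xi_1/\xi_2$ as a local coordinate on $\Lambda$. We have $\bar s=s_i(\bar x)$ for some $i$, and $\bar v\in\ker H(\bar x,\bar s)$. Put $\rho=s-s_i(x)$. By (4), $\langle\nabla_x\rho,\bar v\rangle\ne0$ at $\bar x$.

The least eigenvalue of $H(x,s)$ is at least a locally constant positive multiple of $\Delta(x,s)$, since the other eigenvalues are locally bounded. So (3) gives $\Phi\ge c|\rho|^{2n}$ near $(\bar x,\lambda_{\bar\xi},\bar v)$. The conclusion follows from Lemma 2.2. □

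For a general cone there is still a bound. The proof is in the spirit of the results on osculating lines in Landsberg [12] and of the multiplicity estimates of Gabrielov [5]. It uses three facts on semialgebraic sets from [2].

**(S1)** [2, Theorem 9.3.2] Let $E$ be a Euclidean space, $Y$ a semialgebraic set and $\mathcal Z_1,\dots,\mathcal Z_q\subset E\times Y$ semialgebraic sets. Then $E$ has a finite semialgebraic partition such that, over each piece $T$, a semialgebraic homeomorphism $T\times Y\to T\times Y$ preserving the first coordinate carries every $\mathcal Z_i$ onto a product $T\times F_i$. By refining the partition, we may take the pieces locally closed.

**(S2)** [2, Theorem 2.6.6] If $g_1,g_2$ are continuous semialgebraic functions on a locally closed semialgebraic set and $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $g_2^{\,l}=hg_1$ for some integer $l\ge1$ and some continuous function $h$.

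**(S3)** [2, Proposition 2.8.13] If $X\neq\emptyset$ is semialgebraic, then $\dim(\operatorname{cl}X\setminus X)<\dim X$.

**Theorem 2.6.** *For all $n$ and $p$ there is an integer $K=K(n,p)$ with the following property. For every closed, pointed and solid convex cone $D\subset\mathbb R^p$, every strictly $D$-convex function of class $C^K$ on an open convex set $C\subset\mathbb R^n$ has order $K$ near each point of a dense open subset of $C$.*

**Proof.** Put $Y=S^{p-1}\times S^{n-1}$ and $d=\dim Y$. For $z=(x,\lambda,v)\in C\times Y$, define
$$\psi_j(z)=\lambda J^jf(x)(v,\dots,v),\qquad \varphi_t(z)=(x+tv,\lambda,v),\qquad Z_j=\{\psi_2=\dots=\psi_j=0\}.$$
Then $\frac d{dt}\psi_j(\varphi_tz)=\psi_{j+1}(\varphi_tz)$.

The tuple $a_j(x)=(J^2f(x),\dots,J^jf(x))$ lies in a Euclidean space $E_j$. The same equations define an algebraic set $\mathcal Z_j\subset E_j\times Y$, independent of $f$, and $Z_j$ is its preimage under $(x,y)\mapsto(a_j(x),y)$.

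*Step 1: the choice of $K$.* Apply (S1) to $\mathcal Z_j$. Consider a piece $T$ over which the fibers $\mathcal Z_j(a)$ are nonempty. By triviality and compactness of the fibers, the semialgebraic function $\operatorname{dist}(y,\mathcal Z_j(a))$ is continuous on $T\times Y$. By (S2) there is an integer $l_j\geq1$, which can be taken common to all the pieces, such that locally on $T\times Y$
$$\operatorname{dist}(y,\mathcal Z_j(a))^{l_j}\le \mathrm{const}\cdot\sum_{i=2}^j|\psi_i|.\tag{5}$$
Set $j_0=2$, $j_{i+1}=j_i+l_{j_i}$ and $K=j_{d+2}$. These numbers depend only on $n$ and $p$. Apply (S1) once more, in $E_K\times Y$, to the preimages of all the sets $\mathcal Z_{j_i}$ simultaneously.

Let $f$ be of class $C^K$. Let $\Omega$ be the set of points near which, for each of the finitely many partitions just used, the corresponding map $a_j$ takes its values in a single piece. The preimage of a piece is locally closed, so its boundary is nowhere dense. Hence $\Omega$ is open and dense in $C$. In the rest of the proof, the sets $Z_j$ are restricted to $\Omega\times Y$.

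*Step 2.* Call $z=(x,\lambda,v)$ *ruled* if $\lambda f$ is affine on $[x,x+\varepsilon v]$ for some $\varepsilon>0$. A ruled point belongs to $Z_K$. We claim that, for $0\le i\le d+1$,
$$\text{every interior point of }Z_{j_{i+1}}\text{ relative to }Z_{j_i}\text{ is ruled.}\tag{6}$$

Write $j=j_i$. If $z'\in Z_{j+l_j}$, Taylor's formula gives $\psi_r(\varphi_hz')=o(h^{l_j})$ for $2\le r\le j$. By (5), $\operatorname{dist}(\varphi_hz',Z_j)=o(h)$.

We now argue as in Nagumo's invariance theorem. Let $z$ be a point as in (6), and put $\beta(t)=\operatorname{dist}(\varphi_tz,Z_j)$. For small $t\ge0$, this distance is attained at a point $z'\in Z_j$ close to $z$, and so $z'\in Z_{j+l_j}$. Since $\varphi_h$ is $(1+h)$-Lipschitz,
$$\beta(t+h)\le(1+h)\beta(t)+o(h)\qquad(h\to0^+).$$
As $\beta$ is continuous and $\beta(0)=0$, Gronwall's inequality gives $\beta(t)=0$ for small $t\ge0$. Hence $\psi_2(\varphi_tz)=0$ for these $t$, which proves (6).

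*Step 3.* Fix $x\in\Omega$, and let $X_i\subset Y$ be the fiber over $x$ of $Z_{j_i}\setminus Z_K$. It is a semialgebraic set.

For $i\le d$, the set $X_{i+1}$ has no interior point relative to $X_i$. Indeed, let $y$ be such a point. Since $Z_K$ is closed, $y$ is interior to the fiber of $Z_{j_{i+1}}$ relative to the fiber of $Z_{j_i}$. By triviality, $(x,y)$ is interior to $Z_{j_{i+1}}$ relative to $Z_{j_i}$. By (6), $(x,y)\in Z_K$, a contradiction.

Thus $X_{i+1}$ lies in the closure of $X_i\setminus X_{i+1}$. By (S3), $\dim X_{i+1}<\dim X_i$ whenever $X_i\ne\emptyset$. It follows that $X_{d+1}=\emptyset$ for all $x\in\Omega$, that is, $Z_{j_{d+1}}=Z_K$. By (6) with $i=d+1$, every point of $Z_K$ is ruled.

*Step 4.* Take $\Lambda=D^+\cap S^{p-1}$ and $\bar x\in\Omega$. By strict $D$-convexity, no point with $\lambda\in\Lambda$ is ruled. By Step 3 and compactness, $\sum_{j=2}^K|\psi_j|\ge c>0$ on $B\times\Lambda\times S^{n-1}$ for some ball $B$ centered at $\bar x$.

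Let $P$ be the Taylor polynomial of degree $K-2$ of $t\mapsto\psi_2(\varphi_tz)$ at $0$. All norms on polynomials of this degree are equivalent, so for $\delta\le1$
$$\int_0^\delta|P|\ge c_K\sum_{j=2}^K|\psi_j(z)|\delta^{j-1}\ge c_Kc\,\delta^{K-1}.$$
The remainder contributes $o(\delta^{K-1})$, uniformly for $x$ near $\bar x$. Since $\psi_2=\Phi\ge0$, inequality (2) holds with $k=K$ on a smaller ball. Lemma 2.1 completes the proof. □

## 3. A function of order exactly 2n+2 near every point

Let $n\ge1$, $N=n+1$, and
$$\theta_j=\frac{(2j+1)\pi}{2N},\qquad\gamma_j=\cos\theta_j,\qquad j=0,\dots,n.$$
For $x\in(0,\infty)^n$, put $x_0=1$ and define
$$G(x)=\prod_{j=0}^nx_j^{1/N},\qquad \ell(x)=\frac1N\sum_{j=0}^n\gamma_j\log x_j,\qquad F(x)=-G(x)\begin{pmatrix}1&\ell(x)\\ \ell(x)&1+\ell(x)^2\end{pmatrix}.\tag{7}$$

This formula has a classical counterpart in the prediction theory of Szegő and Kolmogorov (see [6]). With integrals in place of the averages, $-F$ is the covariance matrix of the errors in predicting two consecutive terms of a stationary sequence from its past. That matrix is a concave function of the spectral density. Formula (7) is its Gauss–Chebyshev discretization. The proofs below do not use this interpretation.

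For $w\in\mathbb R^N$, write $\mathrm M[w]=\frac1N\sum_jw_j$. Products of such vectors are taken componentwise. We have
$$\mathrm M[\cos i\theta]=0\quad(0<i<2N),\qquad \cos N\theta_j=0\quad(0\le j\le n).\tag{8}$$
In particular, $1,\sqrt2\cos\theta,\dots,\sqrt2\cos n\theta$ is an orthonormal basis for the scalar product $\mathrm M[ww']$.

Given $x$ and $v\in\mathbb R^n$, put $w_0=0$ and $w_j=v_j/x_j$ for $j\ge1$. Define $a=a(x,v)\in\mathbb R^n$ by
$$z:=w-\mathrm M[w]=\sqrt2\sum_{i=1}^na_i\cos i\theta,$$
and set $a_{n+1}=0$. The map $v\mapsto a(x,v)$ is a linear isomorphism, because $a=0$ forces $w$ to be constant, hence zero.

**Lemma 3.1.** *For all $x\in(0,\infty)^n$, $v\in\mathbb R^n$ and $\xi\in\mathbb R^2$, one has $\langle\nabla\ell(x),v\rangle=a_1/\sqrt2$ and*
$$\lambda_\xi J^2F(x)(v,v)=G(x)\sum_{i=1}^n\big((\xi_1+\ell(x)\xi_2)\,a_i+\xi_2\,a_{i+1}\big)^2.\tag{9}$$

**Proof.** By homogeneity and continuity, we may assume $\xi=(s,1)$. Then $\lambda_\xi F=-G(1+\sigma^2)$, where $\sigma=s+\ell$. Differentiating along $x+tv$ at $t=0$, we obtain
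$$G'=G\,\mathrm M[w],\qquad G''=-G\,\mathrm M[z^2],\qquad \sigma'=\mathrm M[\gamma w]=\mathrm M[\gamma z],\qquad \sigma''=-\mathrm M[\gamma w^2].$$
Since $\mathrm M[\gamma]=0$, we have $\mathrm M[\gamma z^2]=\mathrm M[\gamma w^2]-2\mathrm M[w]\,\mathrm M[\gamma w]$. Therefore
$$(\lambda_\xi F)''=G\Big((1+\sigma^2)\,\mathrm M[z^2]+2\sigma\,\mathrm M[\gamma z^2]-2\,\mathrm M[\gamma z]^2\Big).$$
From (8) and the identity $2\cos\theta\cos i\theta=\cos(i+1)\theta+\cos(i-1)\theta$, it follows that
$$\mathrm M[z^2]=\sum_{i=1}^na_i^2,\qquad \mathrm M[\gamma z^2]=\sum_{i=1}^{n}a_ia_{i+1},\qquad \mathrm M[\gamma z]=\frac{a_1}{\sqrt2}.$$
Substitution gives $(\lambda_\xi F)''=G\sum_{i=1}^n(\sigma a_i+a_{i+1})^2$. □

Next we exhibit, through each point, a line along which one scalarization of $F$ is very flat. Fix $\bar x\in(0,\infty)^n$, and put
$$v_j=\bar x_j(\gamma_j-\gamma_0)\quad(1\le j\le n),\qquad T=\begin{pmatrix}1&0\\-\ell(\bar x)&1\end{pmatrix},\tag{10}$$
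$$R(t)=F(\bar x+tv)-F(\bar x)-t\,JF(\bar x)v.$$
Observe that $v\ne0$.

**Lemma 3.2.** *As $t\to0$,*
$$TR(t)T^T=\begin{pmatrix}O(t^2)&O(t^{2n+1})\\O(t^{2n+1})&O(t^{2n+2})\end{pmatrix}.\tag{11}$$

**Proof.** Put $\sigma=\ell-\ell(\bar x)$. Then
$$TFT^T=-G\begin{pmatrix}1&\sigma\\\sigma&1+\sigma^2\end{pmatrix}.$$
For small $t$, let $r=r(t)$ be the solution near $0$ of $2r/(1+r^2)=t/(1-t\gamma_0)$, and put $\mu=(1-t\gamma_0)/(1+r^2)$. Then $r=O(t)$ and
$$\mu r=t/2,\qquad \mu(1+r^2)=1-t\gamma_0.\tag{12}$$
Consequently, for $j=0,\dots,n$, the $j$-th coordinate of $\bar x+tv$ is
$$\bar x_j\big(1+t(\gamma_j-\gamma_0)\big)=\bar x_j\,\mu\,(1+2r\cos\theta_j+r^2).$$

We use the expansion
$$\log(1+2r\cos\theta+r^2)=2\sum_{i\ge1}\frac{(-1)^{i+1}}{i}\,r^i\cos i\theta.$$
By (8), $\mathrm M[\cos i\theta]=0$ for $1\le i\le2N-1$. Also, $\mathrm M[\gamma\cos i\theta]$ equals $1/2$ for $i=1$, and $0$ for $i=0$ and $2\le i\le2N-2$. Hence, at the point $\bar x+tv$,
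$$G=G(\bar x)\,\mu\,\big(1+O(t^{2N})\big),\qquad \sigma=r+O(t^{2N-1}).$$
Together with (12), this yields
$$G\sigma=G(\bar x)\,t/2+O(t^{2N-1}),\qquad G(1+\sigma^2)=G(\bar x)(1-t\gamma_0)+O(t^{2N}).$$
The main terms are affine in $t$, and $2N=2n+2$. This gives the off-diagonal and the last entries of (11). The first entry is $O(t^2)$ by Taylor's formula. □

**Theorem 3.3.** *The real-analytic function $F:(0,\infty)^n\to\mathbb R^3$ given by (7) is strongly $L$-convex of order $2n+2$ on every compact convex subset of its domain. If $k<2n+2$, it is not strongly $L$-convex of order $k$ on any nonempty open convex subset.*

**Proof.** By (9), $F$ is $L$-convex. To prove the first assertion, we verify the hypothesis of Lemma 2.2 with $m=2n$.

Suppose that the right-hand side of (9) vanishes at $(x,\xi,v)$, where $\xi$ and $v$ are unit vectors. If $\xi_1+\ell(x)\xi_2\ne0$, we obtain successively $a_n=0,\dots,a_1=0$, which is impossible. Hence $\xi_1+\ell(x)\xi_2=0$. It follows that $\xi_2\ne0$, $a_2=\dots=a_n=0$ and $a_1\ne0$.

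Near this point, put $\rho=\xi_1/\xi_2+\ell(x)$. Its derivative in the direction $v$ is $a_1/\sqrt2\ne0$. Let $S$ be the shift $Sa=(a_2,\dots,a_n,0)$. Then (9) becomes
$$\Phi=G\,\xi_2^2\,\|(\rho I+S)a\|^2.$$
Since $S^n=0$,
$$\rho^na=\Big(\sum_{i=0}^{n-1}\rho^{\,n-1-i}(-S)^i\Big)(\rho I+S)a.$$
Locally, the matrix in parentheses is bounded, and $G$, $\xi_2^2$ and $\|a\|$ are bounded away from zero. Thus $\Phi\ge c|\rho|^{2n}$, as required.

For the second assertion, suppose that $F$ has order $k$ near $\bar x$, with constant $e$. Take $\xi=(-\ell(\bar x),1)$ and $v$ as in (10). The last entry of (11) is $\lambda_\xi R(t)$. By (P1),
$$\lambda_\xi(e)\,\|v\|^kt^k\le\lambda_\xi R(t)=O(t^{2n+2})\qquad(t\to0^+).$$
As $\lambda_\xi(e)>0$, we conclude that $k\ge2n+2$. □

Theorem 3.3 shows that the order in Theorem 2.5 cannot be lowered for any $n$, even for analytic functions. The proof also shows that (1) fails for $F$ at every point. So the sufficient condition of [8, Theorem 2.12] does not apply to $F$ on any ball, for any $k$. By Proposition 2.4, no such example exists with fewer than three objectives.

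**Corollary 3.4.** *Let $D$ be the Lorentz cone of $\mathbb R^p$, $p\ge3$, or the cone of positive semidefinite $q\times q$ matrices, $q\ge2$. For every $n$ there is a real-analytic function on $(0,\infty)^n$ that has both properties of Theorem 3.3 with respect to $D$. In particular, $K(n,p)\ge2n+2$ for all $p\ge3$.*

**Proof.** There is a linear map $\iota$ on $\mathbb R^3$ with $\iota^{-1}(D)=L$ and $\iota(I)\in\operatorname{int}D$. In the first case, take the inclusion. In the second, take $\iota(Y)=\operatorname{diag}(Y,(\operatorname{tr}Y)I_{q-2})$.

Every element of $\operatorname{int}L$ dominates a positive multiple of $I$, and every element of $\operatorname{int}D$ dominates a positive multiple of $\iota(I)$. Hence $F$ and $\iota\circ F$ have the same orders on every convex set. □

We close this section by showing that the class $C^3$ in Theorem 2.5 cannot be replaced by the class $C^{2,1}$ of functions with Lipschitz second derivative.

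**Example 3.5.** Let $k>4$ and $n\ge1$. We construct a $C^{2,1}$ function that is strongly $L$-convex of order $k$ on $(0,1)^n$ and has a smaller order near no point.

Put $b=(k-4)/2$, let $(t_j)_{j\ge1}$ be dense in $(0,1)$, and define
$$\omega(t)=\inf_{j\ge1}\min\{1,\,2^{j+2}|t-t_j|\}^{b},\qquad \eta(t)=\int_0^t\omega.$$
The function $\eta:[0,1]\to[0,1]$ is Lipschitz. For $0<\delta\le1$, the set $\{\omega<\delta^b\}$ has measure at most $\sum_j2^{-j-1}\delta=\delta/2$. Therefore
$$\eta(t+\delta)-\eta(t)\ge\tfrac12\delta^{b+1},\qquad \eta(t)-\eta(t_j)=O(|t-t_j|^{b+1})\quad(t\to t_j).\tag{13}$$
Choose $h$ with $h''=\begin{pmatrix}1&\eta\\\eta&\eta^2\end{pmatrix}$, and put
$$f(x)=h(x_1)+(x_2^2+\dots+x_n^2)I.$$

For a unit vector $\xi$ we have $\lambda_\xi h''=(\xi_1+\xi_2\eta)^2$. If $|\xi_2|\le1/2$, this is bounded below by a positive constant. If $|\xi_2|>1/2$, consider an interval of length $\delta$. By (13), the monotone function $\xi_1+\xi_2\eta$ changes by at least $(\delta/3)^{b+1}/4$ across its middle third. Its modulus is then at least $(\delta/3)^{b+1}/8$ on one of the outer thirds.

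In both cases, the integral of $\lambda_\xi h''$ over the interval is at least $c\delta^{2b+3}=c\delta^{k-1}$. So, for $x,y\in(0,1)^n$,
$$\lambda_\xi(Jf(y)-Jf(x))(y-x)\ge c|y_1-x_1|^k+2\sum_{i\ge2}(y_i-x_i)^2\ge c'\|y-x\|^k.$$
By (P2), $f$ has order $k$ on $(0,1)^n$.

On the other hand, for $\xi=(-\eta(t_j),1)$, (13) gives $\lambda_\xi h''(t)=O(|t-t_j|^{k-2})$. By (P1), $f$ has no order smaller than $k$ near a point with $x_1=t_j$. Such points are dense.

## 4. Strict minimizers

We use the strict minimizers of Jiménez [11], in the equivalent form obtained in [8, Proposition 3.2].

**Definition 4.1.** A point $\bar x\in C$ is a local strict minimizer of order $k$ for $f$ on $C$ if there are $e\in\operatorname{int}D$ and a neighborhood $U$ of $\bar x$ such that
$$f(x)-f(\bar x)-\|x-\bar x\|^ke\notin-\operatorname{int}D\qquad\forall x\in C\cap U\setminus\{\bar x\}.$$
It is a global strict minimizer of order $k$ if one can take $U=\mathbb R^n$. It is a local weak minimizer if the displayed condition holds with $e$ replaced by $0$.

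The link with strong convexity is the following result.

**(P3)** [8, Proposition 4.7] If $f\in\mathrm{SCo}(k,C)$ is differentiable, $\bar x\in C$ and $\lambda Jf(\bar x)=0$ for some $\lambda\in D^+\setminus\{0\}$, then $\bar x$ is a global strict minimizer of order $k$ for $f$ on $C$.

Adding a linear map to $f$ does not change its orders. Thus Theorem 2.5 improves the order in (P3) at most points, simultaneously for all linear perturbations.

**Proposition 4.2.** *Let $f:C\to\mathbb R^3$ be strictly $L$-convex and $C^3$ on an open convex set $C\subset\mathbb R^n$. There is a dense open set $\Omega\subset C$ such that, for every linear map $A:\mathbb R^n\to\mathbb R^3$, each local weak minimizer of $f+A$ that lies in $\Omega$ is a local strict minimizer of order $2n+2$.*

**Proof.** Take $\Omega$ from Theorem 2.5, and let $\bar x\in\Omega$ be a local weak minimizer of $f+A$. The range of $Jf(\bar x)+A$ does not meet $-\operatorname{int}L$. By separation, $\lambda(Jf(\bar x)+A)=0$ for some $\lambda\in L^+\setminus\{0\}$. Now apply (P3) on a small ball centered at $\bar x$. □

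The same proof gives order 2 under the hypotheses of Proposition 2.4, and order $K(n,p)$ under those of Theorem 2.6. Our last result shows that the order in Proposition 4.2 is optimal.

**Theorem 4.3.** *Let $F$ be given by (7), and let $C\subset(0,\infty)^n$ be a compact convex set. For every $\bar x\in\operatorname{int}C$ there is a linear map $A$ such that $\bar x$ is a global strict minimizer of order $2n+2$ for $F+A$ on $C$, and is not a local strict minimizer of any order $k<2n+2$.*

**Proof.** Let $v$ and $T$ be as in (10). Put $E=T^{-1}\operatorname{diag}(1,0)(T^{-1})^T$ and
$$Ah=-JF(\bar x)h-\frac{\langle v,h\rangle}{\|v\|^2}E.$$
For $\xi=(-\ell(\bar x),1)$ we have $\lambda_\xi(E)=0$, and so $\lambda_\xi J(F+A)(\bar x)=0$. The first assertion follows from Theorem 3.3 and (P3).

Let $k<2n+2$ and $e\in\operatorname{int}L$. Choose $\varepsilon>0$ with $\|v\|^kTeT^T\ge_L\varepsilon I$. For $x=\bar x+tv$ with $t>0$,
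$$-T\Big((F+A)(x)-(F+A)(\bar x)-\|x-\bar x\|^ke\Big)T^T\ \ge_L\ \operatorname{diag}(t,0)+\varepsilon t^kI-TR(t)T^T.$$
By (11), for small $t$ the diagonal entries of the matrix on the right are at least $t/2$ and $\varepsilon t^k/2$, and its off-diagonal entry is $O(t^{2n+1})$. Its determinant is therefore at least
$$\varepsilon t^{k+1}/4-O(t^{4n+2}).$$
This is positive for small $t$, because $k+1<2n+3\le4n+2$. Hence the matrix is positive definite, and the condition of Definition 4.1 fails at points of $C$ arbitrarily close to $\bar x$. □
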